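# Oracle-Width Confidence Intervals with Uniform Average Coverage after Variable Selection in Normal and Cox Regression

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** The oracle property suggests reporting the standard errors of a selected submodel. In general, the resulting intervals cannot be made uniformly valid coefficient by coefficient. We determine when intervals of this width can be uniformly valid *on average*, in the sense of controlling the false coverage rate for the true coefficients. In the normal model with known nonsingular covariance, the answer is given by a design index $\Psi$. The smallest relative excess length over the oracle is at least a constant times $\Psi$, and is of exactly that order when $\Psi$ is small. Oracle width is attainable if and only if $\Psi\to0$, which holds for well-conditioned designs whenever the number of nonzero coefficients diverges. It is attained without knowing the submodel, using any selector that stays consistent when a fixed fraction of the information is removed. For Cox models with $p\to\infty$, $p^3/n\to0$ and boundedness conditions, we give a procedure with uniform asymptotic control of the false coverage rate. It reports exactly the oracle's Wald intervals, with probability tending to one, when selection is consistent and an untrimmed version of $\Psi$ vanishes.

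**KEY WORDS:** Average coverage; Cox proportional hazards model; False coverage rate; Oracle property; Postselection inference; Variable selection.

## 1. Introduction

Let $(T_i,\delta_i,x_i)$, $i=1,\dots,n$, be i.i.d., where $T_i$ is a possibly censored failure time, $\delta_i$ indicates failure, and $x_i\in\mathbb R^p$. In the Cox (1972) model the hazard is $h_0(t)\exp(\beta^Tx_i)$. The maximum partial likelihood estimator (MPLE) $\hat\beta$ maximizes
$$
l(\beta)=\sum_i\delta_i\Big\{\beta^Tx_i-\ln\sum_{k:T_k\ge T_i}\exp(\beta^Tx_k)\Big\}.
$$
An oracle who knew the support $S$ of $\beta$ would fit that submodel and report
$$
\hat\beta^S_j\pm z\,\mathrm{se}^S_j,\qquad j\in S,\tag{1}
$$
where $z=\Phi^{-1}(1-\alpha/2)$. With correlated covariates, these intervals can be far shorter than those of the full model. The oracle properties of SCAD (Fan and Li, 2002), adaptive LASSO (Zhang and Lu, 2007) and MIC (Su et al., 2016) invite the use of (1) with a selected model in place of $S$.

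Two things then go wrong. The selected model depends on the noise, and small nonzero coefficients are dropped, which biases the remaining estimates (Leeb and Pötscher, 2005; Pötscher, 2009).

Existing remedies are of two kinds. The first changes the target to the coefficients of the selected submodel, so that omitted-variable bias disappears by definition (Berk et al., 2013; Lee et al., 2016; Zrnic and Jordan, 2023). Zhao, Witten and Shojaie (2021) justify unadjusted intervals for that target under conditions that make the LASSO support asymptotically nonrandom. The second kind keeps the true coefficients and accepts full-model standard errors (e.g., Fang, Ning and Liu, 2017). For one coefficient, only limited improvement on the full-model interval is possible (Pratt, 1961; Kabaila and Giri, 2009; Armstrong and Kolesár, 2021).

Su et al. (2016) sought to avoid the problem through the reparameterization $\beta_j=\gamma_j\tanh(a\gamma_j^2)$, followed by Wald inference on $\gamma_j$. This does not give uniform validity. An estimate that vanishes with probability tending to one at $\beta_j=0$ also does so at $\beta_j=h/\sqrt n$, by contiguity. The interval for $\gamma_j$ is then centered at zero and misses its target for large $h$. The question behind their proposal remains: can the standard errors of a sparse fit be used without assuming that selection has succeeded?

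We answer this question for coverage averaged over the reported coefficients. A *procedure*, possibly randomized, reports a set $\tilde S$ and intervals $\mathcal I_j$, $j\in\tilde S$. Its false coverage proportion and false coverage rate (Benjamini and Yekutieli, 2005) are
$$
\mathrm{FCP}=\frac{\#\{j\in\tilde S:\beta_j\notin\mathcal I_j\}}{\max(|\tilde S|,1)},\qquad \mathrm{FCR}=E(\mathrm{FCP}).
$$
We call it *honest* if $\mathrm{FCR}\le\alpha$ for every $\beta$, with no sparsity or signal strength condition. We show that honesty and oracle width are often compatible, and we characterize the designs for which they are in the normal model.

Average coverage has a long history in smoothing (Nychka, 1988; Cai, Low and Ma, 2014). The work closest to our construction is that of Armstrong, Kolesár and Plagborg-Møller (2022), who calibrate intervals around shrinkage estimators by estimating moments of the bias. Estimating squared bias to obtain honest regions also appears in Li (1989). To our knowledge, the design index, the matching bounds over all interval procedures, and their consequences for variable selection are new.

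Section 2 treats one candidate submodel, and Section 3 lets the data choose it. Section 4 concerns the Cox model. Section 5 discusses limitations, and Section 6 contains all proofs.

## 2. The Price of Honesty

In this section and the next we observe $b\sim N_p(\beta,\Sigma)$, with $\Sigma$ known and positive definite. This covers full-rank linear regression with known error variance. The level $\alpha\in(0,1)$ is fixed.

### 2.1. A Design Index

Fix a nonempty set $S$ of size $s$, with complement $N$, and write $\operatorname{avg}=s^{-1}\sum_{j\in S}$. The submodel estimator is $b^S=b_S-\Sigma_{SN}\Sigma_{NN}^{-1}b_N$. Let $D$ be the diagonal matrix of its standard errors $\mathrm{se}_j^S$. The standardized Hausman (1978) contrast and its covariance are
$$
H=D^{-1}(b^S-b_S),\qquad K=D^{-1}\Sigma_{SN}\Sigma_{NN}^{-1}\Sigma_{NS}D^{-1}.\tag{2}
$$
The mean $\mu$ of $H$ is the standardized bias of $b^S$. The ratio of the full-model variance to the oracle variance of coefficient $j$ is $1+K_{jj}$. Define
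$$
\Psi_S=\min_{w\in[0,1]^S}\Big\{\operatorname{avg}(1-w_j)+\frac1{s^2}\sum_{j,k\in S}w_jw_kK_{jk}^2\Big\},\qquad 
\nu=\frac{s^2}{\operatorname{tr}(K^2)}.\tag{3}
$$
The minimization is a convex quadratic program, and $\Psi_S\le\min(1,1/\nu)$. The weights allow a few badly confounded coefficients to be given up.

If $\Sigma$ has condition number at most $\kappa$, then $\|K\|\le\kappa$ and $\Psi_S\le\kappa^2/s$. If $K=\kappa I$, then $\Psi_S\asymp\min(1,\kappa^2/s)$. If one omitted direction biases all estimates alike, so that $K=\kappa\mathbf 1\mathbf 1^T$, then $\Psi_S\asymp\min(1,\kappa^2)$ for every $s$.

### 2.2. Construction of the Intervals

Let $w$ attain the minimum in (3). The statistic
$$
\hat\Delta=\operatorname{avg}\,w_j(H_j^2-K_{jj})
$$
is unbiased for $\Delta=\operatorname{avg}w_j\mu_j^2$ and independent of $b^S$. We report
$$
b_j^S\pm W_+\,\mathrm{se}_j^S,\qquad W=z+a+c_1\hat\Delta+c_2(\hat\Delta-c_3)_+,\tag{4}
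$$
with constants specified in Lemma 2 of Section 6. Negative values of $\hat\Delta$ are allowed to shorten the intervals. As a result, the expected cost is governed by the variance of $\hat\Delta$ rather than its standard deviation.

### 2.3. Optimality Results

Define the *price of honesty* by
$$
\mathcal P=\inf\ \sup_{\beta:\,\operatorname{supp}\beta=S}E_\beta\Big(\operatorname{avg}\frac{\operatorname{length}(\mathcal I_j)}{2z\,\mathrm{se}^S_j}\Big)-1.
$$
The infimum is over all honest procedures that always report $S$, with arbitrary centers and lengths. Also put
$$
k_\alpha=\sup_{u\ne0}\frac{\Phi(u-z)+\Phi(-u-z)-\alpha}{2\phi(z)u^2}.
$$

**THEOREM 1.** *There are positive constants $c,C,\psi_0$, depending only on $\alpha$, such that the following hold for all $p$, $\Sigma$ and nonempty $S$.*

*(i) (Order of the price.) Always $\mathcal P\ge c\Psi_S$. If $\Psi_S\le\psi_0$, then $\mathcal P\le C\Psi_S$.*

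*(ii) (Leading constant.) Along any sequence with $K\ne0$ and $\max_j(K^2)_{jj}/s\to0$,*
$$
z^2/4\le\liminf\nu\mathcal P\le\limsup\nu\mathcal P\le k_\alpha^2 .
$$
*If $z\le\sqrt3$, then $k_\alpha=z/2$, so that $\mathcal P\sim z^2/(4\nu)$.*

*(iii) (Severe collinearity.) Always $1+\mathcal P\le C(1+\nu^{-1/4})$. If $\min_j(K^2)_{jj}\ge\rho\operatorname{tr}(K^2)/s$ for some $\rho\in(0,1]$, then $1+\mathcal P\ge c\sqrt\rho\,(1+\nu^{-1/4})$.*

For well-conditioned designs the price is therefore $O(1/s)$. Requiring each interval to be valid by itself is much more costly. The proof of (i), applied to the single index $j$, gives a relative excess length of at least $c\min(1,K_{jj}^2)$, however large $s$ is.

Part (ii) has a familiar interpretation. A Student interval with $\nu$ degrees of freedom is longer in expectation than the normal interval by a fraction $z^2/(4\nu)+o(1/\nu)$. At the 90% level, protection against every possible omitted-variable bias thus has the same leading cost as estimating one variance with $\nu$ degrees of freedom. At the 95% level, the two constants in (ii) are approximately $0.96$ and $1.08$.

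For $K=\kappa I$, part (iii) reduces the variance inflation from $1+\kappa$ to order $1+\kappa/\sqrt s$. If $1\ll\kappa\ll\sqrt s$, honest intervals attain the oracle length, which is a vanishing fraction of the full-model length.

## 3. Inference after Selection

### 3.1. Unanimous Reruns

Fix $\tau\in(0,1)$. In the normal model, a *thinned copy* of the data is $b$ plus independent $N\{0,\tau\Sigma/(1-\tau)\}$ noise. For an i.i.d. sample, it is the subsample left after deleting each subject independently with probability $\tau$. Apply an arbitrary, possibly randomized, selector independently to $m$ thinned copies, and call its outputs $\hat S_1,\dots,\hat S_m$.

**LEMMA 1.** *In either setting there is a nonrandom set $S^*$, depending on the law of the data, the selector, $m$ and $\tau$, such that*
$$
\Pr(\hat S_1=\dots=\hat S_m\ne S^*)\le2m^{-\tau/4}.
$$

Rerunning a selector on subsamples is the idea behind stability selection (Meinshausen and Bühlmann, 2010) and the stability tests of Thakurta and Smith (2013). Our proof uses reverse hypercontractivity; related agreement bounds appear in Mossel et al. (2006) and Bogdanov and Mossel (2011). The set $S^*$ may omit many nonzero coefficients. Section 2 deals with the resulting bias.

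### 3.2. When Oracle Width Is Attainable

Choose $m$ so that $\gamma=3m^{-\tau/4}\le\alpha$. If all reruns return the same nonempty $S$ and $\Psi_S+\gamma\le\psi_0$, report (4), calibrated to level $\alpha-\gamma$. Otherwise report all $p$ full-model intervals with confidence coefficient $1-\gamma/3$.

Let $e(\beta)=\Pr_\beta(\hat S_1\ne\operatorname{supp}\beta)$. A sequence of procedures has *oracle width* on sets $\Theta_n$ of nonzero vectors if, for some $\eta_n\to0$, the following has probability tending to one uniformly on $\Theta_n$: the procedure reports $\operatorname{supp}\beta$, and the average ratio of its lengths to the oracle lengths is at most $1+\eta_n$.

**THEOREM 2.** *In the normal model:*

*(i) The procedure above is honest for every $\Sigma$ and every selector. If $\beta$ has nonempty support $S$ with $\Psi_S+\gamma\le\psi_0$, it reports (4) for that $S$ with probability at least $1-me(\beta)$, and $E_\beta W_+\le z\{1+C(\Psi_S+\gamma)\}$.*

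*(ii) Along any sequence of models, suppose $\Psi_{\operatorname{supp}\beta}\to0$ and $e(\beta)\to0$ uniformly on $\Theta_n$. If $m\to\infty$ slowly enough, the procedure has oracle width on $\Theta_n$.*

*(iii) Suppose $\Psi_{S_n}\not\to0$. No sequence of procedures with $\sup_\beta\mathrm{FCR}\le\alpha+o(1)$ has oracle width on*
$$
\Theta(S_n,t_n)=\{\beta:\operatorname{supp}\beta=S_n,\ \min_{j\in S_n}|\beta_j|\ge t_n\},
$$
*however large $t_n$ is.*

One procedure thus adapts simultaneously to all supports with uniformly vanishing index. It needs no more signal than the selector itself needs at covariance $\Sigma/(1-\tau)$, and $\tau$ may be arbitrarily small.

## 4. Cox Proportional Hazards Models

Suppose censoring is independent of failure given $x$, and follow-up ends at time 1. Put
$$
F_k(t)=E\{1(T\ge t)e^{\beta^Tx}x^{\otimes k}\},\qquad J=\int_0^1\big(F_2-F_1^{\otimes2}/F_0\big)h_0\,dt .
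$$
For a fixed $C_0$, let $\mathcal C_n$ be the class of Cox models with $p=p_n$ covariates for which $J$ is nonsingular and
$$
|\beta^Tx|\le C_0,\quad x^TJ^{-1}x\le C_0p\quad\text{a.s.},\qquad \int_0^1h_0\le C_0,\qquad \Pr(T\ge1)\ge1/C_0.\tag{5}
$$
The second condition holds for bounded covariates when the eigenvalues of $J$ are bounded away from zero. It is invariant under invertible linear transformations of $x$, so it also permits strong collinearity.

Define $K$ by (2) with $\Sigma=(nJ)^{-1}$. Define $\hat K$ and $\hat D$ in the same way from $\hat\Sigma=\{-\nabla^2l(\hat\beta)\}^{-1}$. Regard the submodel MPLE $\hat\beta^S$ as a vector in $\mathbb R^p$, and set
$$
\hat f=\|\hat K\|_F/s,\qquad \hat\Delta=\big\{|\hat D^{-1}(\hat\beta^S-\hat\beta)_S|^2-\operatorname{tr}\hat K\big\}/s,
$$
where $|\cdot|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms.

Run any selector, for example MIC, on $m_n$ thinned samples. Accept a nonempty $S$ if it is returned every time, both MPLEs exist uniquely, and
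$$
(\hat\beta^S-\hat\beta)^T\hat\Sigma^{-1}(\hat\beta^S-\hat\beta)\le4p,\qquad \hat f\le\gamma_n,\qquad\hat\Delta\le\sqrt{\gamma_n}.\tag{6}
$$
If $S$ is accepted, report the ordinary submodel Wald intervals (1), computed from all $n$ subjects. Otherwise report the full-model Wald intervals with confidence coefficient $1-\gamma_n$, or whole lines if these do not exist.

**THEOREM 3.** *Let $p\to\infty$, $m_n\to\infty$, $\gamma_n\to0$ and $(p^3/n)^{1/2}=o(\gamma_n)$.*

*(i) (Validity.) Uniformly over $\mathcal C_n$ and over all selectors, $\mathrm{FCR}\le\alpha+o(1)$.*

*(ii) (Oracle output.) Consider models in $\mathcal C_n$ whose nonempty supports $S$ satisfy $\|K\|_F/s\le\gamma_n/2$ and $m_n\Pr(\hat S_1\ne S)\to0$. With probability tending to one, the output is exactly the oracle's intervals (1).*

*(iii) (No widening.) Restrict $\mathcal C_n$ to models in which $J$ has condition number at most $C_0$. Require also $s\ge1/\gamma_n$ for acceptance, and use the ordinary $1-\alpha$ full-model intervals otherwise. Then $\mathrm{FCP}\to\alpha$ in probability, uniformly over these models and all selectors. Part (ii) still holds for supports with $s\ge1/\gamma_n$.*

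Parts (i) and (iii) cover dense coefficient vectors and local alternatives, subject only to the stated conditions. For well-conditioned $J$, the design condition in (ii) holds whenever $\gamma_n\sqrt s\to\infty$. The selection condition holds for every selector that is consistent on thinned samples, provided $m_n$ grows slowly enough.

## 5. Discussion

A bias of one oracle standard error in a single estimate may be impossible to detect reliably. A bias of that size in a fixed fraction of many estimates often can be detected. The index $\Psi$ measures the difference, and it determines when oracle standard errors are compatible with uniform average coverage.

The guarantee does not apply to a prespecified coefficient such as a treatment effect. The lower bounds are proved for the normal model, whereas Theorem 3 gives sufficient conditions for the Cox model. The constants in Lemma 1 and in (4) have not been tuned for practice, and we make no claim about small-sample performance in Cox regression. The case $p>n$ and the exact leading constant for $z>\sqrt3$ remain open.

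## 6. Supplementary Materials: Proofs

### 6.1. Canonical Form

Write $g(u)=2\Phi(-u)$ and $\lambda=1/\{2\phi(z)\}$. Constants $c,C$ may change from line to line. They depend only on $\alpha$, on $\eta$ where it appears, and on $C_0$ in Section 6.5. We use the standard bound $\|X\|_r\le(r-1)\|X\|_2$, $r\ge2$, for polynomials $X$ of degree at most two in normal variables (Janson, 1997).

Put $V=\Sigma_{NN}^{-1/2}b_N$, $U=D^{-1}b^S$ and $B=-D^{-1}\Sigma_{SN}\Sigma_{NN}^{-1/2}$, with rows $B_j^T$. Then $(U,V)$ is equivalent to $b$, and
$$
U\sim N(\theta,\Gamma),\qquad V\sim N(v,I)
$$
independently, where $\Gamma$ has unit diagonal. The parameters $(\theta,v)$ vary freely, and
$$
D^{-1}\beta_S=\theta-Bv,\qquad H=BV,\qquad\mu=Bv,\qquad K=BB^T.
$$
For $w\in[0,1]^S$, let
$$
M=\operatorname{avg}w_jB_jB_j^T,\qquad f=\|M\|_F,\qquad\varepsilon=\operatorname{avg}(1-w_j).
$$
The objective in (3) equals $\varepsilon+f^2$, and $f^2=1/\nu$ when $w\equiv1$. Since $\hat\Delta=V^TMV-\operatorname{tr}M$,
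$$
\operatorname{var}\hat\Delta=2f^2+4v^TM^2v\le2f^2+4f\Delta .
$$
For $\Delta>0$, Chebyshev's inequality gives
$$
\Pr(\hat\Delta<\Delta/2)\le8(f/\Delta)^2+16f/\Delta.\tag{7}
$$

### 6.2. Upper Bounds in Theorem 1

**LEMMA 2.** *Fix $\eta\in(0,1]$. There are positive $\psi_0,c_2,c_3,C$, depending only on $\alpha$ and $\eta$, with the following property. Suppose $\gamma\ge0$ and $\varepsilon+f^2+\gamma\le\psi_0$. In (4), take*
$$
c_1=(1+\eta)k_\alpha,\qquad a=(1+\eta)\{\lambda(\varepsilon+\gamma)+(1+2\eta)zc_1^2f^2\}.
$$
*Then $\mathrm{FCR}\le\alpha-\gamma$ for every $\beta$. When $\beta_N=0$,*
$$
EW_+\le z+a+Cf^4,\qquad E(W-z)^2\le C(a^2+f^2).
$$

*Proof.* For real $u$, define
$$
\chi(u)=\sup_{y\ne0}\frac{\Phi(y-u)+\Phi(-y-u)-g(u)}{y^2}.
$$
Each ratio is an average of values of $\phi'$ around $-u$. Hence $\chi$ is finite and, since $|\phi''|\le1$, it is 1-Lipschitz. Letting $y\to\infty$ and $y\to0$ shows that $\chi\ge0$ and $\chi(z)\ge z\phi(z)$. Also $k_\alpha=\lambda\chi(z)$.

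Let $X=a+c_1\hat\Delta$, so that $W\ge z+X$. Given $V$, interval $j$ misses with some probability $q_j$, and
$$
q_j\le g(z+X)+\chi(z+X)\mu_j^2.
$$
This also holds when $z+X\le0$, because the right side is then at least one. Since $q_j\le1-w_j+w_jq_j$,
$$
\mathrm{FCR}\le\varepsilon+Eg(z+X)+\{\chi(z)+E|X|\}\Delta.\tag{8}
$$
Taylor's theorem gives, for all real $x$,
$$
g(z+x)\le\alpha-x/\lambda+(1+\eta)zx^2/(2\lambda)+Cx^4 .
$$
Moreover,
$$
EX=a+c_1\Delta,\qquad EX^2\le2c_1^2f^2+C(a^2+\Delta^2+f\Delta),\qquad EX^4\le81(EX^2)^2.
$$
When $a,f,\Delta$ are sufficiently small, the quartic term is at most $\eta zEX^2/(2\lambda)$. Substitution in (8) then yields
$$
\mathrm{FCR}\le\alpha-\gamma-\frac{\eta a}{(1+\eta)\lambda}-\eta\chi(z)\Delta+C\{a^2+\Delta(a+f+\Delta)\}.
$$
Hence there is $\Delta_0>0$ such that $\mathrm{FCR}\le\alpha-\gamma$ whenever $a,f,\Delta\le\Delta_0$.

Now let $\Delta>\Delta_0$, and set $c_3=\Delta_0/4$. If $\hat\Delta\ge\Delta/2$, then $W\ge c_2\Delta/4$. The indices with $|\mu_j|>c_2\Delta/8$ contribute at most $64/(c_2^2\Delta_0)$ to $\operatorname{avg}w_jq_j$. All other indices have $q_j\le g(c_2\Delta_0/8)$. Choose $c_2$ so that these two bounds sum to at most $\alpha/2$. By (7),
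$$
\mathrm{FCR}\le\varepsilon+8(f/\Delta_0)^2+16f/\Delta_0+\alpha/2 .
$$
Taking $\psi_0$ small makes this at most $\alpha-\gamma$ and also ensures $a,f\le\Delta_0$.

Finally, if $\beta_N=0$, then $E\hat\Delta=0$, $E\hat\Delta^2=2f^2$ and $E\hat\Delta^4\le Cf^4$. The last two claims follow from
$$
W_+\le z+a+c_1\hat\Delta+c_2(\hat\Delta-c_3)_++(-z-c_1\hat\Delta)_+\le z+a+c_1\hat\Delta+C\hat\Delta^4
$$
and $|W-z|\le a+C|\hat\Delta|$. ∎

For the upper bound in (i), take $\eta=1$, $\gamma=0$ and the optimal $w$. This also fixes the constant $\psi_0$ used in Section 3.

For (ii), note that $1/\nu=\operatorname{avg}(K^2)_{jj}/s\to0$. Taking $w\equiv1$ and $\gamma=0$, and then letting $\eta\downarrow0$, gives $\limsup\nu\mathcal P\le k_\alpha^2$. If $z^2\le3$, then for $u>0$ the numerator in the definition of $k_\alpha$ has derivative
$$
2\phi(z)e^{-u^2/2}\sinh(zu)\le2z\phi(z)u,
$$
because $\sinh x\le xe^{x^2/6}$. Thus $k_\alpha\le z/2$. The reverse inequality follows from $\chi(z)\ge z\phi(z)$.

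For (iii), take $w\equiv1$, and choose $C_1\ge2$ with $8/C_1^2+16/C_1\le\alpha/2$. Replace the multiplier in (4) by
$$
W=\{(2C_1/\alpha)(1+f+\hat\Delta_+)\}^{1/2}.
$$
Markov's inequality gives $\operatorname{avg}q_j\le(1+\Delta)/W^2$. This is at most $\alpha/2$ if $\Delta\le C_1f$. Otherwise, by (7), it is at most $\alpha/2$ with probability at least $1-\alpha/2$. The intervals are therefore honest, and $EW\le C(1+\sqrt f)$ when $\beta_N=0$.

### 6.3. Lower Bounds in Theorem 1

Define
$$
h(y)=\inf_{u\ge0}\{u+\lambda yg(u)\},\qquad R(y)=z+\lambda\alpha y-h(y).
$$
Near $y=1$ the minimizer is $(z^2+2\ln y)^{1/2}$. Consequently $h(1)=z+\lambda\alpha$, $h'(1)=\lambda\alpha$ and $h''(1)=-1/z$. Since also $0\le R(y)\le z+\lambda\alpha y$, for all $y\ge0$ and $\eta>0$,
$$
R(y)\le C(y-1)^2,\qquad R(y)\le\frac{1+\eta}{2z}(y-1)^2+C_\eta(y-1)^4.\tag{9}
$$

Let $A$ be positive semidefinite with $\|A\|_F\le1/2$. Let $L$ be the likelihood ratio of $N(0,I+A)$ to $N(0,I)$, evaluated at $V\sim N(0,I)$. Then
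$$
EL=1,\qquad\operatorname{var}L=\det(I-A^2)^{-1/2}-1\le\|A\|_F^2 .\tag{10}
$$
Write $r_j$ for the half-length of $\mathcal I_j$ divided by $\mathrm{se}_j^S$.

**LEMMA 3.** *Suppose a procedure has $\mathrm{FCR}\le\alpha'$ for every $\beta$ and reports $S$ on an observable event $\mathcal E$. Let $\Theta=\Theta(S,t)$ for some $t\ge0$, and let $\sigma_j>0$ satisfy*
$$
\sigma_j^2\le1+B_j^TA(I+A)^{-1}B_j.
$$
*Then, for every $\lambda'>0$,*
$$
\sup_\Theta E_\beta(1_{\mathcal E}\operatorname{avg}r_j)+\lambda'\alpha'+2\lambda'\sup_\Theta{\Pr}_\beta(\mathcal E^c)^{1/2}
\ \ge\ \operatorname{avg}\sigma_jE\,h\Big(\frac{\lambda'L}{\lambda\sigma_j}\Big).
$$

*Proof.* Consider two priors. Under both, $\theta\sim N(\theta_0,\vartheta\Gamma)$ independently of $v$. Under the first $v=0$, and under the second $v\sim N(0,A)$. The likelihood ratio of the resulting laws of the data is $L$.

Under the second prior, the posterior of $\beta_j/\mathrm{se}^S_j=\theta_j-B_j^Tv$ is normal with variance
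$$
\tilde\sigma_j^2=\vartheta/(1+\vartheta)+B_j^TA(I+A)^{-1}B_j .
$$
Whatever its center, interval $j$ has posterior miss probability at least $g(r_j/\tilde\sigma_j)$. Writing $E_0$ for expectation under the first prior, we obtain
$$
E_0\{1_{\mathcal E}L\operatorname{avg}g(r_j/\tilde\sigma_j)\}\le\alpha'.
$$
By the definition of $h$,
$$
r_j+\lambda'Lg(r_j/\tilde\sigma_j)\ge\tilde\sigma_jh\{\lambda'L/(\lambda\tilde\sigma_j)\}.
$$
The right side lies in $[0,\lambda'L]$ and is continuous and nondecreasing in $\tilde\sigma_j$. Average over $j$, multiply by the indicator of $\mathcal E\cap\{\beta\in\Theta\}$, and apply $E_0$. By Cauchy–Schwarz and (10), removing the indicator on the right costs at most
$$
2\lambda'\Big\{\sup_\Theta{\Pr}_\beta(\mathcal E^c)+{\Pr}_0(\beta\notin\Theta)\Big\}^{1/2}.
$$
Send all coordinates of $\theta_0$ to infinity, so that $\Pr_0(\beta\notin\Theta)\to0$. Then let $\vartheta\to\infty$. ∎

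Apply Lemma 3 with $t=0$, $\alpha'=\alpha$, $\lambda'=\lambda$ and $\mathcal E$ the sure event. Its right side equals $z+\lambda\alpha+\mathcal G$, where
$$
\mathcal G=\operatorname{avg}\{z(\sigma_j-1)-\sigma_jER(L/\sigma_j)\}.
$$
Thus $z\mathcal P\ge\mathcal G$. Note also that $E(L-\sigma_j)^2=\operatorname{var}L+(\sigma_j-1)^2$.

*Part (i).* Take the optimal $w$, and put $y_j=B_j^TMB_j$. The derivative of the objective in (3) with respect to $w_j$ is $(2y_j-1)/s$. Hence $2y_j\ge1$ if $w_j<1$, and $2y_j\le1$ if $w_j>0$. It follows that
$$
\operatorname{avg}\min(1,2y_j)=\operatorname{avg}(1-w_j+2w_jy_j)=\varepsilon+2f^2 .
$$
Since $f\le1$, for $0<\zeta\le1/2$ we may take $A=\zeta M$ and $\sigma_j=1+\zeta\min(1,2y_j)/8$. These are admissible because $A(I+A)^{-1}\succeq2A/3$. By (9) and (10),
$$
\mathcal G\ge(z\zeta/8-C\zeta^2)(\varepsilon+2f^2)\ge c\Psi_S\tag{11}
$$
for a sufficiently small constant $\zeta$.

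*Part (ii).* Take $w\equiv1$. Then $y_j=(K^2)_{jj}/s\to0$ uniformly, and $\operatorname{avg}y_j=f^2$. Choose $A=z^2M$ and $\sigma_j^2=1+z^2y_j/(1+z^2f)$. We have
$$
\operatorname{avg}(\sigma_j-1)\sim z^2f^2/2,\qquad\operatorname{avg}(\sigma_j-1)^2=o(f^2),\qquad\operatorname{var}L\sim z^4f^2/2 .
$$
The quadratic polynomial $\ln L$ has mean $O(f^2)$ and variance $O(f^2)$, so $E|\ln L|^8=O(f^8)$. Direct integration gives $EL^8=O(1)$. The inequality $|L-1|\le|\ln L|(1+L)$ therefore implies $E(L-1)^4=O(f^4)$. The second bound in (9) yields
$$
\mathcal G\ge\{z^3/2-(1+\eta)z^3/4-o(1)\}f^2 .
$$
Letting $\eta\downarrow0$ proves the lower bound.

*Part (iii).* The case $K=0$ follows from (i). Otherwise take $w\equiv1$ and $A=\zeta M/f$. Since $y_j\ge\rho f^2$, every $\sigma_j$ may equal $\sigma=(1+2\zeta\rho f/3)^{1/2}$. Lemma 3 with $\lambda'=\lambda\sigma$ gives
$$
z(1+\mathcal P)\ge\sigma\{z-ER(L)\}\ge\sigma(z-C\zeta^2).
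$$
A sufficiently small constant $\zeta$ completes the proof of Theorem 1. ∎

### 6.4. Proofs of Lemma 1 and Theorem 2

Let $X$ be the data and $X^\circ$ a thinned copy. Given $X^\circ$, draw $X'$ independently from the conditional law of $X$. In the normal model, $X$ and $X'$ have correlation $1-\tau$ after whitening. In the i.i.d. model, $X'$ is obtained by redrawing the deleted subjects.

We use the following reverse hypercontractive inequality. For positive $\psi$,
$$
\|E\{\psi(X')\mid X\}\|_q\ge\|\psi\|_r\qquad\text{if }q<r<1\text{ and }(1-\tau)(1-q)\le1-r .
$$
It follows from Borell (1982) in the normal case, and is due to Mossel, Oleszkiewicz and Sen (2013) for products of finite probability spaces. Take $r=\tau/2$ and $q=r/(r-1)$. The reverse Hölder inequality gives, for $[0,1]$-valued $\psi_1,\psi_2$,
$$
E\{\psi_1(X)\psi_2(X')\}\ge\|\psi_1\|_r\|\psi_2\|_r\ge(E\psi_1\,E\psi_2)^{2/\tau}.\tag{12}
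$$
This extends to general product spaces by $L^1$ approximation with functions measurable with respect to finite product partitions.

Let $\pi_S(X)=\Pr(\hat S_1=S\mid X)$. List the models in decreasing order of $E\pi_S^m$, and let $S^*$ be the first. Let $\mathcal A$ contain the models in odd positions, and put
$$
\pi=\sum_{S\in\mathcal A}\pi_S,\qquad\psi_1=\sum_{S\in\mathcal A}\pi_S^m\le\pi^m,\qquad\psi_2=\sum_{S\notin\mathcal A}\pi_S^m\le(1-\pi)^m .
$$
By the ordering, $E\psi_1\ge E\psi_2$, and the probability in Lemma 1 is at most $2E\psi_2$.

The pairs $(X,X^\circ)$ and $(X',X^\circ)$ have the same law. Splitting according to whether the selection from $X^\circ$ lies in $\mathcal A$ gives
$$
E\{\psi_1(X)\psi_2(X')\}\le E\{\pi^m(1-\pi)\}+E\{(1-\pi)^m\pi\}\le\frac2{em}\le\frac1m .
$$
By (12), $E\psi_2\le m^{-\tau/4}$. This proves Lemma 1. ∎

For Theorem 2(i), the FCP is bounded by the sum of three terms:

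- the FCP of (4) for the fixed set $S^*$, if that set is eligible;
- the indicator of unanimity at another set;
- the FCP of the full-model intervals.

Their expectations are at most $\alpha-\gamma$, $2\gamma/3$ and $\gamma/3$. This proves honesty. The other assertions follow from a union bound and Lemma 2.

For (ii), choose $m\to\infty$ with $m\sup_{\Theta_n}e(\beta)\to0$. Lemma 2 shows that $W\to z$ in mean square, uniformly on $\Theta_n$.

For (iii), suppose such procedures exist, and let $\mathcal E$ be the event in the definition of oracle width. Lemma 3 with $\lambda'=\lambda$, together with (11), gives
$$
z+\lambda\alpha+o(1)\ge z+\lambda\alpha+c\Psi_{S_n}.
$$
This contradicts $\Psi_{S_n}\not\to0$. ∎

### 6.5. Proof of Theorem 3

It suffices to consider an arbitrary sequence of models and selectors. Put $\epsilon_n=p/\sqrt n$ and $\omega_n=\epsilon_n\sqrt p=o(\gamma_n)$.

*Step 1: local expansion.* Let $\ell(u)=l\{\beta+(nJ)^{-1/2}u\}-l(\beta)$. In this step, replace $x_i$ by $J^{-1/2}x_i$, so that $|x_i|^2\le C_0p$ and the information matrix is $I$. Let $\hat F_k$ be the sample version of $F_k$, and put $\bar x=F_1/F_0$ and $\hat x=\hat F_1/\hat F_0$, with $0/0=0$. With $\mathcal M_i$ the counting process martingales (Andersen and Gill, 1982), define
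$$
\xi_i=\int_0^1(x_i-\bar x)\,d\mathcal M_i,\qquad Z=n^{-1/2}\sum_i\xi_i .
$$
The $\xi_i$ are i.i.d. with mean zero, covariance $I$ and $|\xi_i|\le C\sqrt p$. Separating diagonal and off-diagonal terms gives, for symmetric $A$,
$$
\operatorname{var}(Z^TAZ)\le2\|A\|_F^2+C\|A\|^2p^2/n\le C\|A\|_F^2.\tag{13}
$$

The martingale isometry gives
$$
E|\nabla\ell(0)-Z|^2=E\int_0^1|\hat x-\bar x|^2\hat F_0h_0\,dt\le Cp/n .
$$
Indeed, $\hat F_0(\hat x-\bar x)$ is a centered sample mean with second moment at most $Cp/n$. Also $F_0\ge c$, $\Pr(\hat F_0<F_0/2)\le C/n$, and $|\hat x-\bar x|^2\hat F_0\le Cp$.

Next, $-\nabla^2\ell(0)$ equals $\int_0^1(\hat F_2-\hat F_1^{\otimes2}/\hat F_0)h_0\,dt$ plus a martingale term whose mean squared Frobenius norm is at most $Cp^2/n$. We have $E\|\hat F_k-F_k\|_F^2\le Cp^k/n$. Differentiation on the convex cone $|F_1|\le(C_0p)^{1/2}F_0$ gives
$$
\|\hat F_1^{\otimes2}/\hat F_0-F_1^{\otimes2}/F_0\|_F\le C\sqrt p\,|\hat F_1-F_1|+Cp|\hat F_0-F_0| .
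$$
Thus $\|\nabla^2\ell(0)+I\|=O_P(\epsilon_n)$. For $|u|\le6\sqrt p$, each normalized risk-set weight changes by a factor between $e^{-C\epsilon_n}$ and $e^{C\epsilon_n}$. The same bounds hold for each weighted covariance, in the semidefinite order. Hence
$$
\sup_{|u|\le6\sqrt p}\|\nabla^2\ell(u)+I\|=O_P(\epsilon_n).\tag{14}
$$

By (13), $|Z|^2=p+O_P(\sqrt p)$. With probability tending to one, $\ell$ is therefore negative on the sphere $|u|=3\sqrt p$. By concavity and (14), its maximizer on any linear subspace is then unique and lies inside that sphere. In particular, the unrestricted maximizer satisfies $|\hat u-Z|=O_P(\omega_n)$.

*Step 2: a nonrandom submodel.* Return to the original covariates, and fix a nonempty $S=S_n$. In the coordinate $u$, the submodel is an affine space $u_S+\operatorname{range}(P)$, where $P$ is an orthogonal projection and $Pu_S=0$. Put $Q=I-P$. Let $G$ be $D^{-1}$ times the rows of $(nJ)^{-1/2}$ indexed by $S$. Then
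$$
GPG^T=\Gamma,\qquad GQG^T=K,
$$
so the rows of $GP$ have unit length. Set $\mu=Gu_S$, $\Delta=|\mu|^2/s$ and $f=\|K\|_F/s$.

All orders in this step refer to the event that the submodel maximizer $\hat u_S$ exists and the first condition in (6) holds. On that event $|\hat u_S|\le6\sqrt p$, except with probability tending to zero. From $P\nabla\ell(\hat u_S)=0=\nabla\ell(\hat u)$ and (14), we get $|P(\hat u_S-\hat u)|=O_P(\omega_n)$. Consequently, uniformly in $j\in S$,
$$
\frac{\hat\beta_j^S-\beta_j}{\mathrm{se}^S_j}=\{1+O_P(\epsilon_n)\}\{(GPZ)_j+\mu_j+O_P(\omega_n)\},\tag{15}
$$
where $\mathrm{se}_j^S$ is the estimated standard error in (1). Also,
$$
G(\hat u_S-\hat u)=\mu-GQZ+Gr,\qquad|r|=O_P(\omega_n).
$$

By (14), the diagonal entries of $\hat D^{-1}D$ are $1+O_P(\epsilon_n)$ uniformly, and
$$
\hat K=\hat D^{-1}DG\hat QG^TD\hat D^{-1}\qquad\text{with}\qquad\|\hat Q-Q\|=O_P(\epsilon_n).
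$$
We have $\|G(\hat Q-Q)G^T\|_F\le\|\hat Q-Q\|\,\|GG^T\|_F$ and $\|GG^T\|_F\le s(1+f)$. Therefore
$$
\hat f=f+O_P\{\epsilon_n(1+f)\}.\tag{16}
$$

Suppose $f\le1$. Then $\operatorname{tr}K\le s^{3/2}$, which gives $\operatorname{tr}\hat K-\operatorname{tr}K=O_P(s\omega_n)$. Furthermore,
$$
\|G\|^2\le2s,\qquad E|G^TGQZ|^2=\operatorname{tr}\{K(\Gamma+K)\}\le2s^2 .
$$
Expanding the square shows that including $Gr$, and replacing $D$ by $\hat D$, changes $|\mu-GQZ|^2$ by $O_P\{s\omega_n(1+\Delta)\}$. Finally, apply (13) with $A=QG^TGQ/s$, and use $\operatorname{var}(\mu^TGQZ/s)\le f\Delta$. This gives
$$
\hat\Delta=\Delta+O_P\{f+\sqrt{f\Delta}+\omega_n(1+\Delta)\}.\tag{17}
$$

*Step 3: validity.* By Lemma 1, the probability of accepting a model other than the nonrandom $S^*$ tends to zero. If $S^*$ is nonempty, apply Step 2 to it, and pass to a subsequence on which $f$ and $\Delta$ converge in $[0,\infty]$. If either limit is positive, (16) and (17) show that $S^*$ is accepted with probability tending to zero.

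Otherwise $\Delta\to0$, so for each $\eta>0$ the proportion of indices with $|\mu_j|>\eta$ vanishes. By the Berry–Esseen theorem, every $(GPZ)_j$ is within $C\sqrt{p/n}$ of $N(0,1)$ in Kolmogorov distance. Then (15) gives
$$
E\{\mathrm{FCP}\cdot1(S^*\text{ is accepted})\}\le\alpha+o(1).
$$
For the full model, $P=I$ and $\mu=0$. The same argument shows that its intervals with confidence coefficient $1-\gamma_n$ have expected FCP tending to zero. This proves (i).

*Step 4: oracle output.* For the true support, $u_S=0$. By Step 1, $\hat u_S$ exists inside the ball of radius $3\sqrt p$ with probability tending to one, so the expansions of Step 2 apply. They give $|\hat u_S-\hat u|\le|Z|+o_P(1)$, which verifies the first condition in (6). Since $\Delta=0$ and $f\le\gamma_n/2$, equations (16) and (17) verify the other two. All reruns return $S$ with probability tending to one, which proves (ii).

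*Step 5: no widening.* In (iii), any accepted model and the full model have $s\to\infty$ and $\|\Gamma\|\le C_0$. Fix $t>0$, and let $I_j=1\{|(GPZ)_j|>t\}$. The bivariate Lindeberg theorem applies uniformly over pairs of indices, because the summands are bounded by $C\sqrt{p/n}$. For a bivariate normal pair, the maximal correlation equals the absolute value of the ordinary correlation (Lancaster, 1957). Hence $|\operatorname{cov}(I_j,I_k)|\le|\Gamma_{jk}|+o(1)$ uniformly, and
$$
\operatorname{var}(\operatorname{avg}I_j)\le\|\Gamma\|_F/s+o(1)\to0 .
$$
Thus $\operatorname{avg}I_j\to g(t)$ in probability. Use (15) with $t$ on either side of $z$. The FCP converges in probability to $\alpha$ for the full model. It does so for $S^*$ on the acceptance event whenever $\Delta\to0$. In all other cases acceptance has vanishing probability, by Step 3. Step 4 is unchanged for supports with $s\ge1/\gamma_n$. This proves (iii). ∎
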